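\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Problem}{(2-SPNI)}

\begin{document}

\begin{frontmatter}

\title{The two player shortest path network interdiction problem with a slightly larger budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we ask how many interdiction strategies are needed to match every non-dominated point of the two player shortest path network interdiction problem, if they may exceed the budget by a factor of \(1+\eps\) but may not lose anything in either path length. For \(\eps=0\), exponentially many can be necessary, whereas for \(\eps=1\), one is enough. We show that the worst-case answer on two-terminal series-parallel graphs with \(m\) arcs is \(m^{\Theta(1/\eps)}\) for every fixed \(\eps\in(0,1)\), and we compute such strategies in polynomial time, with lengths and costs encoded in binary. On these graphs, this yields a polynomial-time approximation scheme for the cost of forcing prescribed path lengths on two players, or on any fixed number of players. We also prove that polynomially many strategies suffice on networks of bounded treewidth.
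\end{abstract}

\end{frontmatter}

\section{Introduction}

In shortest path network interdiction, an interdictor spends a limited budget on deleting arcs so that the distance from a source to a sink becomes as large as possible, cf.\ \cite{ball,israeli}. \cite{busam} introduced the version \Problem, in which two players travel through the same network, each with their own arc lengths. They showed that there can be exponentially many non-dominated points, even on two-terminal series-parallel graphs, and gave a pseudopolynomial dynamic program for this graph class.

With twice the budget, the conflict between the two objectives disappears. The interdictor deletes the union of an optimal strategy against the first player and an optimal strategy against the second, and this single strategy is at least as good as every non-dominated point. We study what happens in between. Does one percent of additional budget already allow a short list of strategies to replace the whole non-dominated set, with no loss in either objective?

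The usual remedy for a large non-dominated set is to approximate the objectives, cf.\ \cite{py}. For the maximum flow counterpart of \Problem\ on series-parallel graphs with unit costs, this is done in \cite{schaefer}. General results do not answer our question. Approximation sets of polynomial size can be made exact in one prescribed objective, but in general not in two, cf.\ \cite{herzel}, and \cite{bazgan} remark that they know of few nontrivial exceptions. Regarding the interdiction cost as a third objective, we are asking for a set that is exact in two.

For multidimensional knapsack problems, approximation schemes that respect a fixed number of constraints exactly go back to \cite{frieze}. They use that a basic solution of the linear relaxation has few fractional variables. In interdiction, however, every path imposes its own constraint. On general networks, the cost of forcing a given distance is \(\mathcal{NP}\)-hard to approximate within a factor of \(1.36\) even for one player, cf.\ \cite{khachiyan}. On series-parallel graphs, one player can be handled by rounding the costs, but treating two players separately loses a factor of two.

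\paragraph{Our contribution}
We call a list as above, with budget \((1+\eps)B\) in place of \(B\), an \(\eps\)-cover, see Section~\ref{sec:prelim}. Our main result is that on two-terminal series-parallel graphs with \(m\) arcs, an \(\eps\)-cover of size \(m^{\Oh(1/\eps)}\) exists and can be computed in polynomial time for fixed \(\eps>0\) (Theorem~\ref{thm:main}). It implies an approximation scheme for the cost of forcing two prescribed distances on these graphs (Corollary~\ref{cor:ptas}). We are not aware of earlier results of either kind. Section~\ref{sec:complexity} shows that an exponent of order \(1/\eps\) is necessary for the size of a cover.

The difficulty is that rounding path lengths causes losses, which have to be bought back by further deletions. Section~\ref{sec:reference} resolves this by a dichotomy. Either a cheap cut lengthens all nearly shortest paths, or a large flow runs along them. In the second case, we show that their length is close to one of polynomially many reference values that do not depend on the strategy. This already gives covers of polynomial size on networks of bounded treewidth. In Section~\ref{sec:sp}, we pay for the rounding in all subgraphs of a series-parallel decomposition at once, which gives the algorithm. Section~\ref{sec:conclusion} lists open questions.

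Cutting the subgraph of shortest paths is a classical idea from continuous interdiction, cf.\ \cite{fulkerson}. Our reference values are related in spirit to the restoration lemmas of \cite{afek} and \cite{bodwin}, which split a shortest path in an undirected graph with failures into few subpaths that are explained by fewer failures. We do not use these lemmas.

\section{Preliminaries and problem formulation}\label{sec:prelim}

Let \(G=(V,A)\) be a directed network with source \(s\), sink \(t\neq s\), \(n\) vertices and \(m\geq 2\) arcs. Parallel arcs are allowed. We exclude loops and isolated vertices, so \(n\leq 2m\). All paths are directed and simple. An instance \((G,l,c,B)\) of \Problem\ has lengths \(l^1,l^2:A\to\N\), costs \(c:A\to\N\) and a budget \(B\in\N\), where \(0\in\N\). All numbers are encoded in binary.

A \emph{strategy} is a set \(X\subseteq A\) of deleted arcs. It is \emph{feasible} if \(c(X):=\sum_{a\in X}c(a)\leq B\). By \(f^i(X)\), we denote the \(l^i\)-length of a shortest \(s\)-\(t\)-path in \(G-X\), which is \(\infty\) if there is no such path.

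\begin{definition}
A strategy \(X'\) covers a strategy \(X\) if \(f^i(X')\geq f^i(X)\) for \(i=1,2\). An \(\eps\)-cover is a set of strategies, each of cost at most \((1+\eps)B\), such that every feasible strategy is covered by one of them.
\end{definition}

A \(0\)-cover needs one member for each non-dominated point. If \(B=0\), deleting all arcs of cost zero covers every feasible strategy, so we assume \(B\geq 1\).

Given \(z\in\mathbb{Q}^m\), one can compute in polynomial time a vector \(\bar z\in\mathbb{Z}^m\) with \(\|\bar z\|_\infty\leq 2^{\Oh(m^3)}\) such that \(z^\top x\) and \(\bar z^\top x\) have the same sign for all \(x\in\{-1,0,1\}^m\), cf.\ \cite{frank}. Applied to \(l^1\) and \(l^2\), this preserves nonnegativity and all comparisons between path lengths, and hence the covering relation. When constructing covers, we may therefore assume that all lengths are at most an integer \(L\geq 1\) with \(\log L\in\Oh(m^3)\).

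A two-terminal series-parallel graph \(G\) is built from single arcs by series and parallel compositions. Its binary decomposition tree \(T_G\) has \(2m-1\) nodes and can be found in linear time, cf.\ \cite{valdes}. We identify each node with the corresponding subgraph \(H\), which has arc set \(A(H)\) and terminals \(s_H,t_H\). The graph \(G\) is acyclic, every vertex lies on an \(s\)-\(t\)-path, and \(H\) meets the rest of \(G\) only in its terminals. An \(s\)-\(t\)-path \(P\) \emph{visits} \(H\) if it contains an arc of \(H\). Its arcs in \(H\) then form an \(s_H\)-\(t_H\)-path \(P_H\).

Since \(T_G\) may be deep, we also need a balanced decomposition. For \(C\subseteq A\), let \(\partial C\) be the set of vertices incident both to an arc in \(C\) and to an arc outside \(C\).

\begin{definition}
A hierarchy of width \(\beta\geq 1\) and height \(h\) is a rooted tree with at most \(h\) levels whose nodes, called clusters, are nonempty sets \(C\subseteq A\) with \(|\partial C|\leq\beta\). The root is \(A\), the leaves are singletons, and every other cluster is partitioned by its two, three or four children.
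\end{definition}

The next lemma uses standard separator arguments.

\begin{lemma}\label{lem:hierarchy}
A two-terminal series-parallel graph has a hierarchy of width \(4\) and height \(\Oh(\log m)\), which can be computed in polynomial time. A network whose underlying undirected graph has treewidth \(w\) has a hierarchy of width \(3w+3\) and height \(\Oh(\log m)\).
\end{lemma}
\begin{proof}
For the first statement, we use clusters of the forms \(A(H)\) and \(A(H)\setminus A(H')\), where \(H'\) is a proper descendant of \(H\) in \(T_G\). Their boundaries consist of terminals of \(H\) and \(H'\). It suffices to partition such a cluster of size \(\mu\geq 2\) into at most four such clusters of size at most \(2\mu/3\).

For \(A(H)\), descend from \(H\) to a larger child until a graph \(H'\) with at most \(2\mu/3\) arcs is reached. It has more than \(\mu/3\) arcs, so \(A(H')\) and \(A(H)\setminus A(H')\) are as required. For \(A(H)\setminus A(H')\), let \(H=H_0,\dots,H_k=H'\) be the path in \(T_G\), and let \(j\) be minimal with \(|A(H_0)\setminus A(H_j)|>\mu/2\). The sets \(A(H_0)\setminus A(H_{j-1})\) and \(A(H_j)\setminus A(H_k)\) have size at most \(\mu/2\). The remaining arcs form the sibling of \(H_j\), which is a single arc or is split in two as before. Empty parts are omitted.

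A graph of treewidth \(w\) has a binary tree decomposition of depth \(\Oh(\log n)\) with bags of size at most \(3w+3\), cf.\ \cite{bodlaender}. Assign each arc to a node whose bag contains both of its ends. The arcs assigned to a subtree form a cluster. We partition it into the clusters of the child subtrees and the set of arcs assigned to its top node, and we halve the latter set repeatedly. Every boundary is contained in a bag. Omitting empty and repeated sets gives the hierarchy.
\end{proof}

\section{Complexity}\label{sec:complexity}

In this section, we determine what can be hoped for. Besides covers, we consider the \emph{minimum cost version} of \Problem: given \(G,l,c\) and \((K^1,K^2)\in\N^2\), find a cheapest strategy \(X\) with \(f^i(X)\geq K^i\) for \(i=1,2\).

Both lower bounds use a variant of the intractability instance of \cite{busam}. Given positive integers \(z_1,\dots,z_q\leq M\) and \(k\), compose \(q\) bundles of parallel arcs in series. Bundle \(j\) has one arc with lengths \((0,0)\) and \(k\) arcs with lengths \((z_j,M-z_j)\). All costs are one. A strategy \(X\) with at most \(k\) arcs cannot delete a whole bundle. If \(J\) is the set of bundles in which it deletes the arc with lengths \((0,0)\), then
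\begin{equation}\label{eq:bundles}
f^1(X)=\sum_{j\in J}z_j\qquad\text{and}\qquad f^1(X)+f^2(X)=|J|\,M\leq kM.
\end{equation}
The first bound follows the argument of \cite{kulik} for the two-dimensional knapsack problem.

\begin{theorem}\label{thm:noeptas}
Unless \(\mathrm{FPT}=\mathrm{W}[1]\), the minimum cost version has no \((1+\eps)\)-approximation whose running time is a computable function of \(\eps\) times a fixed polynomial in the input size, even on two-terminal series-parallel graphs with unit costs.
\end{theorem}
\begin{proof}
Deciding whether exactly \(k\) of the numbers \(z_1,\dots,z_q\) sum to a given \(T\leq kM\) is \(\mathrm{W}[1]\)-hard with parameter \(k\), cf.\ \cite{downey}. By \eqref{eq:bundles}, this is the case if and only if the target \((T,kM-T)\) can be reached at cost at most \(k\). An approximation with \(\eps=1/(k+1)\) decides this.
\end{proof}

\begin{theorem}\label{thm:lower}
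For every \(\eps\in(0,1)\), there are two-terminal series-parallel instances with unit costs and arbitrarily large \(m\) in which every \(\eps\)-cover has at least \(m^{1/(4\eps)}\) members.
\end{theorem}
\begin{proof}
Let \(B=k=\lceil 1/\eps\rceil-1\), so that \(1/(2\eps)\leq k<1/\eps\). Choose \(q\geq k^2(k+1)\), \(z_j=2^j\) and \(M=2^q\). Since \((1+\eps)B<k+1\), every member of an \(\eps\)-cover satisfies \eqref{eq:bundles}. The sets \(J\) of size \(k\) give \(\binom qk\) distinct feasible points with coordinate sum \(kM\), and a member can cover at most one of them. As \(m=q(k+1)\leq(q/k)^2\), we obtain \(\binom qk\geq(q/k)^k\geq m^{k/2}\geq m^{1/(4\eps)}\).
\end{proof}

\section{Reference values and tractability}\label{sec:reference}

We now consider one player at a time and write \(l\) and \(f\) for \(l^i\) and \(f^i\). Fix \(\delta\in(0,1]\) and a hierarchy of width \(\beta\) and height \(h\), and put
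\[
\Lambda:=\lceil 34\beta^2h/\delta\rceil,\qquad U:=n^2L,\qquad Q:=2m(n^2+1).
\]
For a cluster \(C\), distinct \(x,x'\in\partial C\) and \(b>0\), let \(D(C,x,x',b)\) be the largest distance from \(x\) to \(x'\) in \((V,C\setminus Z)\) over all \(Z\subseteq C\) with \(c(Z)\leq b\). For every \(b\in\{8^{-j}B\mid 0\leq j<h\}\), we fix an arbitrary \emph{estimate} \(\tilde D(C,x,x',b)\in\N\cup\{\infty\}\) with
\begin{equation}\label{eq:estimate}
D(C,x,x',b)\leq\tilde D(C,x,x',b)\leq D(C,x,x',2b).
\end{equation}

\begin{definition}\label{def:sketch}
A sketch consists of the following choices.
\begin{itemize}
\item[1)] A set of at most \(\Lambda\) non-leaf clusters, called open, that forms a subtree containing the root. Children of open clusters that are not open are called closed. The closed clusters partition \(A\).
\item[2)] A number \(b(C')\in\{b(C),b(C)/8\}\) for each child \(C'\) of an open cluster \(C\), where \(b(A)=B\).
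\item[3)] For each closed leaf \(\{a\}\), either the term \(l(a)\) or no term. For each other closed cluster \(C\), a set of ordered pairs \((x,x')\) of distinct vertices of \(\partial C\), each contributing the term \(\tilde D(C,x,x',b(C))\).
\end{itemize}
The value of a sketch is the sum of its terms. The values in \(\{0,\dots,U\}\) are the reference values, and \(R_0\) denotes their set.
\end{definition}

Choosing no terms shows that \(0\in R_0\). A sketch can be encoded in depth-first order with \(\beta^2+2\) bits for each child of an open cluster. Hence, there are at most \(2^{4(\beta^2+2)\Lambda}\) sketches.

For \(z\in\mathbb{Z}\), let \(\theta(z):=\min_{\rho\in R_0}|z-\rho|\). Note that \(\theta(z)\leq\theta(z')+|z-z'|\). We round to a grid that becomes finer near the reference values, namely
\[
R:=\big(\{\rho+j2^k\mid \rho\in R_0,\ j,k\in\mathbb{Z},\ |j|\leq 2Q,\ 0\leq k\leq\log_2U\}\cap\N\big)\cup\{\infty\}.
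\]
For \(h\in\Oh(\log m)\), its size is
\begin{equation}\label{eq:size}
|R|\leq m^{\Oh(\beta^4/\delta)}.
\end{equation}
For \(z\in\N\cup\{\infty\}\), let \(\lfloor z\rfloor_R\) be the largest element of \(R\) that is at most \(z\).

\begin{lemma}\label{lem:grid}
For \(z\in\{0,\dots,U\}\), it holds that \(z-\lfloor z\rfloor_R\leq\theta(z)/Q\).
\end{lemma}
\begin{proof}
Let \(\rho\in R_0\) be closest to \(z\). If \(\theta(z)\leq 2Q\), then \(z\in R\). Otherwise, choose \(k\) with \(Q2^k\leq\theta(z)<Q2^{k+1}\) and put \(j=\lfloor(z-\rho)/2^k\rfloor\). Then \(|j|\leq 2Q\) and \(2^k\leq U\), so \(\max\{0,\rho+j2^k\}\) is an element of \(R\) in the interval \((z-2^k,z]\).
\end{proof}

Next, fix a feasible strategy \(X\) with \(f(X)<\infty\). Let \(\pi(v)\) be the minimum of \(f(X)\) and the distance from \(s\) to \(v\) in \(G-X\). Every arc \(a=(u,v)\notin X\) has a nonnegative reduced length \(r(a):=l(a)+\pi(u)-\pi(v)\). For a path \(P\) from \(u\) to \(v\neq u\) in \(G-X\), define
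\[
d(P):=\pi(v)-\pi(u),\qquad r(P):=\sum_{a\in P}r(a),\qquad \tau(P):=\max_{a\in P}r(a).
\]
Then \(l(P)=d(P)+r(P)\), and \(d(P)=f(X)\) for every \(s\)-\(t\)-path \(P\). We call \(P\) \emph{critical} if
\[
n^2\tau(P)<\theta(d(P)).
\]
Thus, the slack of a critical path is small compared with its distance from the reference values. The central lemma says that such paths can carry only little flow in total, although their endpoints are arbitrary.

\begin{lemma}\label{lem:flow}
Let \(y_P\geq 0\) be weights on the critical paths with \(\sum_{P\ni a}y_P\leq c(a)\) for all \(a\in A\). Then \(\sum_Py_P\leq\delta B\).
\end{lemma}
\begin{proof}
Suppose that \(\sum_Py_P>\delta B\). We find a critical path \(P\) and a reference value within \(n^2\tau(P)\) of \(d(P)\), which is a contradiction.

\emph{Step 1: Budgets.} Let \(b(A)=B\). For a child \(C'\) of \(C\), let \(b(C')=b(C)/8\) if \(c(X\cap C')\leq b(C)/8\), and \(b(C')=b(C)\) otherwise. Then \(c(X\cap C)\leq b(C)\) for all clusters, and
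\[
b(C')\leq b(C)/8+8c(X\cap C').
\]
Let \(B_j\) be the sum of \(b(C)\) over level \(j\). The clusters of a level are disjoint, and each has at most four children, so \(B_{j+1}\leq B_j/2+8B\). By induction, \(B_j\leq 16B\), and therefore \(\sum_Cb(C)\leq 16hB\).

\emph{Step 2: Choice of the path.} A \emph{\(C\)-segment} of a path is a maximal nonempty subpath with all arcs in \(C\). A path \emph{uses} the triple \((C,x,x')\), where \(x,x'\in\partial C\), if it has a \(C\)-segment from \(x\) to \(x'\). A triple used by a critical path \(P\) is \emph{thin for \(P\)} if the critical paths \(P'\) that use it and satisfy \(\tau(P')\leq\tau(P)\) have total weight at most \(2b(C)\). Let \(\nu(P)\) be the number of triples that are thin for \(P\).

Fix a triple \((C,x,x')\). The paths for which it is thin have total weight at most \(2b(C)\), as one sees by applying the definition to one of them with largest \(\tau\). There are at most \(\beta^2\) triples per cluster, so
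\[
\sum_Py_P\,\nu(P)\leq 2\beta^2\sum_Cb(C)\leq 32\beta^2hB.
\]
Hence, some critical path \(P\) has \(\nu(P)\leq 32\beta^2h/\delta\).

\emph{Step 3: The sketch.} Starting at the root and continuing with the children of open clusters, we open a non-leaf cluster \(C\) if some \(C\)-segment of \(P\) has an end outside \(\partial C\), or if some triple \((C,x,x')\) is thin for \(P\). The root is opened because \(\partial A=\emptyset\).

If an end \(v\) of a \(C\)-segment is not in \(\partial C\), then all arcs incident to \(v\) lie in \(C\), and by maximality \(v\) is an end of \(P\). This happens for at most two clusters per level. Thus, at most \(2h+\nu(P)\leq\Lambda\) clusters are opened.

We use the numbers \(b(C)\) from Step~1. For each closed cluster \(C\), we take one term per \(C\)-segment \(S\) of \(P\). If \(C=\{a\}\), the term is \(l(a)\). Otherwise, \(S\) leads from some \(x\in\partial C\) to some \(x'\in\partial C\), the triple \((C,x,x')\) is not thin for \(P\), and the term is \(\tilde D(C,x,x',b(C))\). This defines a sketch.

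\emph{Step 4: Its value.} We claim that the term of each segment \(S\) lies between \(d(S)\) and \(d(S)+n\tau(P)\). For a leaf, this follows from \(l(a)=d(S)+r(a)\). Consider a non-leaf cluster \(C\), for which \(d(S)=\pi(x')-\pi(x)\).

Every \(x\)-\(x'\)-path avoiding \(X\) has length at least \(d(S)\), and \(c(X\cap C)\leq b(C)\). So \(D(C,x,x',b(C))\geq d(S)\).

Now let \(Z\subseteq C\) with \(c(Z)\leq 2b(C)\). The critical paths meeting \(Z\) have total weight at most \(2b(C)\). Since the triple is not thin for \(P\), it is used by a critical path \(P'\) that avoids \(Z\) and has \(\tau(P')\leq\tau(P)\). The segment of \(P'\) from \(x\) to \(x'\) lies in \(C\setminus Z\) and has length at most \(d(S)+n\tau(P)\). So \(D(C,x,x',2b(C))\leq d(S)+n\tau(P)\), and \eqref{eq:estimate} proves the claim. It also shows that the term is at most the length of some path, and hence at most \(nL\).

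The segments in closed clusters partition \(P\) into fewer than \(n\) subpaths, and their values \(d(S)\) sum to \(d(P)\). Therefore, the value \(\rho\) of the sketch is at most \(U\) and satisfies \(d(P)\leq\rho\leq d(P)+n^2\tau(P)\). This gives \(\theta(d(P))\leq n^2\tau(P)\), although \(P\) is critical.
\end{proof}

Applying the lemma to \(s\)-\(t\)-paths alone already bounds the size of covers.

\begin{theorem}\label{thm:treewidth}
Let \(\eps\in(0,1]\). Every instance of \Problem\ whose underlying undirected graph has treewidth \(w\) has an \(\eps\)-cover with \(m^{\Oh(w^4/\eps)}\) members.
\end{theorem}
\begin{proof}
Construct \(R\) for the first player with \(\delta=\eps\) and the hierarchy from Lemma~\ref{lem:hierarchy}. For every \(\rho\in R\), consider the strategies of cost at most \((1+\eps)B\) with \(f^1\geq\rho\). If there are any, select one that maximizes \(f^2\). By \eqref{eq:size}, the number of selected strategies is as claimed.

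Let \(X\) be feasible. It suffices to find \(Y\subseteq A\) with \(c(Y)\leq\eps B\) such that \(\rho:=\lfloor f^1(X\cup Y)\rfloor_R\geq f^1(X)\). The strategy selected for \(\rho\) then covers \(X\), because \(f^2(X\cup Y)\geq f^2(X)\).

If \(f^1(X)=\infty\), take \(Y=\emptyset\). Otherwise, let \(F=f^1(X)\) and \(E=\{a\in A\setminus X\mid n^2r(a)<\theta(F)\}\). Every \(s\)-\(t\)-path in \(E\) is critical. By Lemma~\ref{lem:flow} and the max-flow min-cut theorem, some \(Y\subseteq E\) with \(c(Y)\leq\eps B\) meets all of them. Let \(z=f^1(X\cup Y)\), which we may assume to be finite. A shortest path in \(G-X-Y\) has an arc outside \(E\), so \(\theta(F)\leq n^2(z-F)\). Hence \(\theta(z)\leq(n^2+1)(z-F)\leq Q(z-F)\), and Lemma~\ref{lem:grid} gives \(\lfloor z\rfloor_R\geq F\).
\end{proof}

\section{Solution method for series-parallel graphs}\label{sec:sp}

Throughout this section, \(G\) is two-terminal series-parallel, and we use the hierarchy of width \(4\) from Lemma~\ref{lem:hierarchy}. The selection in the proof of Theorem~\ref{thm:treewidth} is an \(\mathcal{NP}\)-hard problem. To obtain an algorithm, we follow the recursion of \cite{busam} over \(T_G\), but round to \(R\) in every step.

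For one player, a strategy \(X\) and a graph \(H\) in \(T_G\), define the \emph{rounded distance} \(g_H(X)\in R\) by
\[
g_H(X):=\begin{cases}
\infty, & \text{if \(H\) is a single arc \(a\in X\)},\\
\lfloor l(a)\rfloor_R, & \text{if \(H\) is a single arc \(a\notin X\)},\\
\min\{g_{H_1}(X),g_{H_2}(X)\}, & \text{if \(H\) is \(H_1\) and \(H_2\) in parallel},\\
\lfloor g_{H_1}(X)+g_{H_2}(X)\rfloor_R, & \text{if \(H\) is \(H_1\) and \(H_2\) in series}.
\end{cases}
\]
By induction over \(T_G\), we have \(g_G(X)\leq f(X)\), with equality if \(f(X)=\infty\), and \(g_G(X)\) does not decrease when arcs are added to \(X\). The next lemma shows that a single payment of \(\delta B\) makes up for all roundings, whatever the depth of \(T_G\).

\begin{lemma}\label{lem:repair}
For every feasible strategy \(X\), there is a set \(Y\subseteq A\) with \(c(Y)\leq\delta B\) and \(g_G(X\cup Y)\geq f(X)\).
\end{lemma}
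\begin{proof}
If \(f(X)=\infty\), take \(Y=\emptyset\). Otherwise, define \(\pi\) and \(r\) as in Section~\ref{sec:reference}, and let \(\theta_H:=\theta(\pi(t_H)-\pi(s_H))\) for each \(H\) in \(T_G\).

\emph{Step 1: Construction of \(Y\).} Call \(H\) a \emph{record} if \(\theta_H>\theta_{H'}\) for all proper ancestors \(H'\) of \(H\). In particular, \(G\) is a record. For a record \(H\), let \(E_H\) consist of the arcs \(a\in A(H)\setminus X\) that satisfy \(n^2r(a)<\theta_H\) and belong to no record that is a proper descendant of \(H\). Let \(Y_H\subseteq E_H\) be a cheapest set meeting all \(s_H\)-\(t_H\)-paths in \(E_H\), and let \(Y\) be the union of the sets \(Y_H\).

By the max-flow min-cut theorem, the \(s_H\)-\(t_H\)-paths in \(E_H\) carry a flow of value \(c(Y_H)\) with respect to the capacities \(c\). All of these paths are critical. Two graphs in \(T_G\) are nested or arc-disjoint, so the sets \(E_H\) are pairwise disjoint. The flows of all records together thus respect the capacities, and Lemma~\ref{lem:flow} gives \(c(Y)\leq\delta B\).

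\emph{Step 2: Remaining paths have slack.} We claim that every \(s\)-\(t\)-path \(P\) in \(G-X-Y\) satisfies
\begin{equation}\label{eq:slack}
\theta_H\leq n^2r(P)\qquad\text{for all \(H\) visited by \(P\)}.
\end{equation}
It suffices to consider a visited graph \(H\) with largest \(\theta_H\), and among these one closest to the root. All its ancestors are visited, so \(H\) is a record. A record properly below \(H\) has a larger value and is therefore not visited. The path \(P_H\) avoids \(Y_H\), so it has an arc \(a\notin E_H\). This arc lies neither in \(X\) nor in a record properly below \(H\). Hence \(\theta_H\leq n^2r(a)\leq n^2r(P)\).

\emph{Step 3: The slack pays for the rounding.} We may assume that \(g_G(X\cup Y)<\infty\). Descend from the root of \(T_G\), into both children of a series composition and into one child attaining the minimum at a parallel composition. The leaves reached form an \(s\)-\(t\)-path \(P\) in \(G-X-Y\), and the graphs reached are those visited by \(P\). For each of them, \(g_H(X\cup Y)\) equals \(l(P_H)\) minus the rounding losses at \(H\) and at its visited proper descendants.

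We show from the leaves upwards that each of these fewer than \(2m\) losses is at most \(r(P)/(2m)\). Let \(z\in\{0,\dots,U\}\) be the number rounded at a visited graph \(H\). It equals \(d(P_H)+r(P_H)\) minus the earlier losses. Both \(r(P_H)\) and, by induction, the sum of the earlier losses lie in \([0,r(P)]\). So \(|z-d(P_H)|\leq r(P)\), and \eqref{eq:slack} gives
\[
\theta(z)\leq\theta_H+r(P)\leq(n^2+1)\,r(P).
\]
By Lemma~\ref{lem:grid}, the loss at \(H\) is at most \((n^2+1)r(P)/Q=r(P)/(2m)\). Altogether, \(g_G(X\cup Y)\geq l(P)-r(P)=f(X)\).
\end{proof}

\begin{lemma}\label{lem:compute}
Estimates satisfying \eqref{eq:estimate} can be computed in polynomial time.
\end{lemma}
\begin{proof}
There are polynomially many tuples \((C,x,x',b)\). For one of them, let \(c'(a)=\lfloor m\,c(a)/b\rfloor\). If \(c(Z)\leq b\), then \(c'(Z)\leq m\). If \(c'(Z)\leq m\), then \(c(Z)\leq(b/m)(c'(Z)+|Z|)\leq 2b\). So the largest distance from \(x\) to \(x'\) in \((V,C\setminus Z)\) over all \(Z\subseteq C\) with \(c'(Z)\leq m\) is a valid estimate.

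If \(C\) contains no \(x\)-\(x'\)-path, this value is \(\infty\). Otherwise, choose an \(s\)-\(x\)-path and an \(x'\)-\(t\)-path in \(G\), possibly without arcs, and give their arcs length \(0\) and cost \(m+1\). The arcs on \(x\)-\(x'\)-paths in \(C\) keep the lengths \(l\) and the costs \(c'\). All other arcs get length \(\infty\). As \(G\) is acyclic, the \(s\)-\(t\)-paths of finite length are exactly the \(x\)-\(x'\)-paths in \(C\), extended by the two chosen paths.

It remains to solve a one player problem on \(G\) with budget \(m\). For each graph in \(T_G\) and each budget in \(\{0,\dots,m\}\), we store the largest achievable distance. At a composition, we try all divisions of the budget and take the sum or the minimum of the two stored values. This needs \(\Oh(m^3)\) operations.
\end{proof}

We return to two players. Let \(\delta=\eps/2\), and let \(R^i\) and \(g^i_H\) be the grid and the rounded distance of player \(i\). For a label \(\rho\in R^1\times R^2\), define
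\[
\kappa(H,\rho):=\min\{c(X)\mid X\subseteq A(H),\ (g^1_H(X),g^2_H(X))=\rho\},
\]
where \(\min\emptyset=\infty\). Below, sums, minima and roundings of labels are taken componentwise. If \(H\) is a single arc \(a\), then
\begin{equation}\label{eq:leaf}
\kappa(H,\rho)=\begin{cases}
0, & \text{if }\rho=(\lfloor l^1(a)\rfloor_{R^1},\lfloor l^2(a)\rfloor_{R^2}),\\
c(a), & \text{if }\rho=(\infty,\infty),\\
\infty, & \text{otherwise}.
\end{cases}
\end{equation}
If \(H\) arises from \(H_1\) and \(H_2\) by a parallel composition, then
\begin{equation}\label{eq:parallel}
\kappa(H,\rho)=\min\{\kappa(H_1,\sigma)+\kappa(H_2,\sigma')\mid \min\{\sigma,\sigma'\}=\rho\},
\end{equation}
and for a series composition,
\begin{equation}\label{eq:series}
\kappa(H,\rho)=\min\{\kappa(H_1,\sigma)+\kappa(H_2,\sigma')\mid \lfloor\sigma+\sigma'\rfloor_{R^1\times R^2}=\rho\}.
\end{equation}
These formulas hold because \(H_1\) and \(H_2\) are arc-disjoint and the label of \(H\) is determined by their labels. The algorithm computes \(R^1\) and \(R^2\), evaluates \eqref{eq:leaf}--\eqref{eq:series} from the leaves upwards and stores a minimizing strategy with every finite entry. It returns the strategies stored for all \(\rho\) with \(\kappa(G,\rho)\leq(1+\eps)B\).

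\begin{theorem}\label{thm:main}
For every instance of \Problem\ on a two-terminal series-parallel graph and every rational \(\eps\in(0,1]\), the algorithm returns an \(\eps\)-cover with \(m^{\Oh(1/\eps)}\) members. Its running time is \(m^{\Oh(1/\eps)}\) times a fixed polynomial in the input size.
\end{theorem}
\begin{proof}
Let \(X\) be feasible. Let \(Y^1\) and \(Y^2\) be the sets given by Lemma~\ref{lem:repair} for the two players, and put \(X'=X\cup Y^1\cup Y^2\). Then \(c(X')\leq(1+\eps)B\), so the algorithm returns a strategy \(X''\) with the same label as \(X'\). For \(i=1,2\),
\[
f^i(X'')\geq g^i_G(X'')=g^i_G(X')\geq g^i_G(X\cup Y^i)\geq f^i(X).
\]
Hence, the output is an \(\eps\)-cover. By \eqref{eq:size}, it has at most \(|R^1|\,|R^2|\leq m^{\Oh(1/\eps)}\) members.

The grids are obtained from Lemmas~\ref{lem:hierarchy} and~\ref{lem:compute} by enumerating the \(m^{\Oh(1/\eps)}\) sketches. Each of the \(m-1\) compositions is evaluated by running through the \(|R^1|^2|R^2|^2\) pairs of labels. All numbers have polynomial encoding length.
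\end{proof}

\begin{corollary}\label{cor:ptas}
Fix a rational \(\eps\in(0,1]\). On two-terminal series-parallel graphs, the following can be computed in polynomial time.
\begin{itemize}
\item[1)] A solution of the minimum cost version of \Problem\ that satisfies both length constraints and costs at most \(1+\eps\) times the optimum.
\item[2)] A set of strategies such that every \(X\subseteq A\) is covered by a member of cost at most \((1+\eps)c(X)\).
\end{itemize}
Both statements remain true for any fixed number \(p\) of players.
\end{corollary}
\begin{proof}
For 1), call a budget \(B\) successful if the \(\eps\)-cover computed for it has a member satisfying the length constraints. Every budget that is at least the optimum is successful, including \(c(A)\). If \(0\) is successful, we obtain a solution of cost zero. Otherwise, bisection finds a successful \(B\) such that \(B-1\) is not successful. Then \(B\) is at most the optimum, and the member found costs at most \((1+\eps)B\).

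For 2), take the union of the \((\eps/3)\)-covers for the budgets \(0\) and \(\lfloor(1+\eps/3)^j\rfloor\), \(j=0,1,\dots\), up to the first one that is at least \(c(A)\). For every \(X\), one of these budgets lies between \(c(X)\) and \((1+\eps/3)c(X)\), and \((1+\eps/3)^2\leq 1+\eps\).

All lemmas concern at most one length function. For \(p\) players, we take \(\delta=\eps/p\), labels in \(R^1\times\dots\times R^p\) and \(X'=X\cup Y^1\cup\dots\cup Y^p\). The proof of Theorem~\ref{thm:main} then gives the bound \(m^{\Oh(p^2/\eps)}\) in place of \(m^{\Oh(1/\eps)}\).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that on networks of bounded treewidth, the exponentially many non-dominated points of \Problem\ can be matched by polynomially many strategies as soon as the budget is raised by any fixed percentage. On two-terminal series-parallel graphs, the worst-case number is \(m^{\Theta(1/\eps)}\) for fixed \(\eps\in(0,1)\), and the strategies can be found in polynomial time. The resulting approximation scheme for the minimum cost version cannot have an exponent independent of \(\eps\), unless \(\mathrm{FPT}=\mathrm{W}[1]\). The constants in our exponents are large, and we make no claim of practical efficiency.

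Two questions remain open. For bounded treewidth, we proved only that small covers exist, and an algorithm would need a substitute for the disjoint cuts in Lemma~\ref{lem:repair}. On general networks, covers cannot be computed in polynomial time for small \(\eps\) unless \(\mathcal{P}=\mathcal{NP}\), by the result of \cite{khachiyan} and the argument of Corollary~\ref{cor:ptas}. We do not know whether covers of polynomial size nevertheless exist there.

\end{document}
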